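# Empirical Bayes posteriors and likelihood inference in sparse hierarchies with randomized designs

Claude

*Autonomous unpublished manuscript*

## SUMMARY

When each observation involves several latent variables, and each latent variable enters only a few observations, neither independence nor a Laplace approximation is available to justify an empirical Bayes analysis. We supply a justification for completely randomized designs of bounded expected degree. The latent space may be any compact metric space. The outcomes are finitely many, with smooth positive rates, and distinct latent values must have distinct mean response rates. No mixing, log-concavity or decay of correlations is assumed.

For generic sampling rates, and in particular for a rate drawn from any continuous distribution, the marginal likelihood is locally asymptotically normal. Under an identifiability condition, the global marginal maximum likelihood estimator is then efficient, likelihood confidence sets are valid, and the estimated joint posterior of any prespecified $o(p)$ of the $p$ latent variables converges in total variation to the oracle posterior. Randomization cannot simply be dropped. In one such model observed through a cohort design, over an interval of rates and at every interior hyperparameter value, the estimator is $\sqrt p$-consistent but local asymptotic normality fails, and the oracle posterior cannot be estimated locally uniformly.

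*Keywords*: Empirical Bayes; Gibbs sampling; Hierarchical models; Local asymptotic normality; Merging; Randomization.

## 1. INTRODUCTION

An empirical Bayes analysis estimates the hyperparameter of a hierarchy by marginal maximum likelihood and substitutes the estimate into the posterior. Casella (2001) showed how to do this with a Gibbs sampler alone. He also proposed reporting the envelope of posteriors obtained as the hyperparameter ranges over a likelihood confidence set. Two claims support the proposal. One is that the estimated posterior approaches the *oracle* posterior, which uses the true hyperparameter. The other is that the marginal likelihood obeys the usual large-sample theory. Casella derived the first from assumed consistency and continuity, and relied on standard theory for the second.

Standard theory does not reach the models that most need the sampler. For example, in the salamander experiment that Casella mentions, each mating outcome depends on a female effect and a male effect, and each animal has only a few partners. In a large study of this kind the likelihood is one integral over nearly all the effects, and no single effect is well estimated. Tournaments, rating panels and sparse networks have the same structure. Their posteriors can have long-range dependence and phase transitions (Decelle *et al.*, 2011).

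Existing limit theory avoids this difficulty in several ways.

- For hidden Markov chains, Bickel *et al.* (1998) use the fact that the filter forgets its past.
- For crossed effects, Jiang (2013) proves consistency, and Bellio *et al.* (2025) treat sparse designs by composite likelihood.
- The normal limits of Lyu *et al.* (2024), Jiang (2025) and Cui and Xu (2026) have a growing number of observations per effect. Lee and Deb (2026) work in a mean-field regime of regression.
- For blockmodels, Bickel *et al.* (2013) prove asymptotic normality when the degree grows faster than $\log p$, by an argument related to Le Cam and Yang (1988). Mariadassou and Matias (2015) study the plug-in posterior when the labels are recoverable. At bounded degree, Bickel *et al.* (2011) obtain $\sqrt p$-consistency by moments.

Petrone *et al.* (2014) study the merging of empirical Bayes and Bayes posteriors for a parameter that the data determine. Our latent variables remain uncertain in the limit.

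We prove both claims at bounded degree, for continuous latent variables and interactions of any fixed order, when the design is completely randomized and the sampling rate is generic. The hypotheses concern smoothness and identifiability only. We then give a model in which both claims fail once the same kinds of measurements are allocated by cohorts.

The proof has two main steps. First, revealing a vanishing fraction of the latent variables adds a vanishing amount of information per unit. Second, with such a validation sample, the operator that counts connected components in the orthogonal expansion of a statistic can be computed from the data. This forces the score to be a sum over trees, and hence normal. The device of revealing latent values comes from Montanari (2008) and Coja-Oghlan *et al.* (2018), and our first step resembles the enhancement argument of Aizenman and Grimmett (1991). The second draws on noise stability (Benjamini *et al.*, 1999), graph expansions (Janson, 1994), and the cancellation between vertex and edge terms in the cavity method (Aizenman *et al.*, 2003).

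Section 2 gives the model and the main theorem. Section 3 treats the estimated posterior and its envelope. Section 4 contains examples and the cohort design, and Section 5 is a discussion. The proofs are in the Appendix.

## 2. THE RANDOMIZED HIERARCHY

There are $p$ units, with latent values in a compact metric space $\Theta$. Fix $k\ge2$ and a finite set of outcomes. For each ordered $k$-tuple $\tau$ of distinct units and each outcome $x$ we observe a count $N_{\tau,x}$, where
$$
\begin{aligned}
\theta_i&\sim\pi(\cdot\mid\psi),\quad i=1,\dots,p,\\
N_{\tau,x}\mid\theta&\sim\text{Poisson}(\mu_{\tau,x}),\qquad \mu_{\tau,x}=t\,p^{1-k}f(x\mid\theta_\tau,\psi),
\end{aligned}\tag{1}
$$
independently at each level. The sampling rate $t>0$ is known, and $X$ denotes all the counts.

If $\sum_xf=1$, then about $tp$ tuples are drawn at random and each gives a response with distribution $f$. Otherwise the pattern of meetings may itself be informative, as in a network. An outcome can record the kind of measurement and any covariate with finitely many values. Since $f$ may ignore some of its arguments, measurements on fewer than $k$ units are included.

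The hyperparameter lies in a compact set $\Psi\subset\mathbb R^d$, with true value $\psi_0$ in the interior. The prior has a density with respect to a fixed finite measure. We assume the following.

**(A)** The functions $\log\pi$ and $\log f$, and their first three derivatives in $\psi$, are jointly continuous in the latent values and in $\psi$, for $\psi$ in a neighborhood of $\Psi$.

**(B)** At $\psi_0$ the mean response rates $\lambda_{l,x}(a)=E\{f(x\mid\theta_1,\dots,\theta_k,\psi_0)\mid\theta_l=a\}$, taken over all positions $l$ and outcomes $x$, determine $a\in\Theta$.

Condition (B) does not make the latent values estimable, since each unit has only boundedly many observations on average.

We say that a limit statement holds *generically in $t$* if every subsequence of $p$ has a further subsequence along which it holds for all $t$ outside a countable set. By dominated convergence, the statement then holds along the full sequence when $t$ is drawn from any continuous distribution, however concentrated.

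Let $L$ be the marginal likelihood, and put
$$
\psi_h=\psi_0+h/\sqrt p,\qquad \Lambda(h)=\log\{L(\psi_h)/L(\psi_0)\},\qquad S=\nabla\Lambda(0),\qquad I_p=\operatorname{var}S .
$$

**THEOREM 1** Under (A) and (B), the following hold generically in $t$, for every $M<\infty$.

(a) The score $S$ is asymptotically $N(0,I_p)$. The function $\Lambda(h)-h'S+\frac12h'I_ph$ and its first two derivatives tend to zero in probability, uniformly on $|h|\le M$.

(b) For any nonrandom sets $J=J_p$ of $o(p)$ units,
$$
\sup_{|h|\le M}\big\|\pi(\theta_J\mid X,\psi_h)-\pi(\theta_J\mid X,\psi_0)\big\|_{TV}\to0\quad\text{in probability.}
$$

## 3. THE ESTIMATED POSTERIOR

To pass to the global maximizer $\hat\psi$ of $L$ we need identifiability. A *tree* is a connected family of $n$ tuples covering exactly $1+n(k-1)$ units. If its tuples $\tau_1,\dots,\tau_n$ are marked with outcomes $x_1,\dots,x_n$, its *moment* is $E_\psi\prod_lf(x_l\mid\theta_{\tau_l},\psi)$.

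**(C)** Some finite vector $m(\psi)$ of tree moments satisfies $|m(\psi)-m(\psi_0)|\ge c|\psi-\psi_0|$ on $\Psi$, with $c>0$.

By compactness, (C) holds whenever the collection of all tree moments separates $\psi_0$ from the other points of $\Psi$ and has an injective derivative at $\psi_0$.

**THEOREM 2** Under (A)–(C), $I_p$ is bounded away from singularity for large $p$, and the following hold generically in $t$.

(a) We have $\sqrt p(\hat\psi-\psi_0)=I_p^{-1}S+o_P(1)$, so $\hat\psi$ is asymptotically normal and efficient. Also $-p^{-1}\nabla^2\log L(\hat\psi)-I_p\to0$ in probability, and $2\log\{L(\hat\psi)/L(\psi_0)\}$ converges in law to $\chi^2_d$.

(b) For nonrandom sets $J$ of $o(p)$ units, $\|\pi(\theta_J\mid X,\hat\psi)-\pi(\theta_J\mid X,\psi_0)\|_{TV}\to0$ in probability.

(c) Under any hyperprior with a continuous density on $\Psi$ that is positive at $\psi_0$, the posterior of $\sqrt p(\psi-\hat\psi)$ approaches $N(0,I_p^{-1})$ in total variation, in probability.

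The observed information in (a) is the quantity that Casella computes from the identity of Oakes (1999). Thus the envelope built from a $1-\gamma$ Wald or likelihood ratio set contains the oracle posterior with limiting probability at least $1-\gamma$. For $o(p)$ units its diameter tends to zero.

Averages over all the units behave differently. For continuous $g$, let $G=p^{-1/2}\sum_i\{g(\theta_i)-E_{\psi_0}g\}$. Let $T$ be the complete-data score divided by $\sqrt p$, and put $\sigma_p^2=E\operatorname{var}(G\mid X)$ and $b_p=E\operatorname{cov}(T,G\mid X)$.

**COROLLARY 1** Under (A)–(C), generically in $t$, the estimated posterior of $G$ is asymptotically normal with variance $\sigma_p^2$ and mean $\hat G=E(G\mid X)+b_p'\sqrt p(\hat\psi-\psi_0)$. The error $G-\hat G$ is asymptotically $N(0,\ \sigma_p^2+b_p'I_p^{-1}b_p)$.

So plug-in intervals for averages undercover unless $b_p$ is negligible, and a variance correction of the form proposed by Kass and Steffey (1989) is asymptotically exact.

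## 4. PRACTICE

We give three classes of models covered by the theory, followed by a design that is not.

*Crossed effects.* Give each unit a female effect $a_i$ and a male effect $b_i$, from smooth families on bounded intervals as in (A). Let the pair $(i,j)$ succeed with probability $F(\beta+a_i+b_j)$, for a smooth, strictly increasing link $F$ with values in $(0,1)$. The mean success rates in the two positions are strictly increasing in $a_i$ and in $b_j$, so (B) holds. Neither the link nor the distributions need be log-concave.

*Direct measurements with arbitrary interactions.* Suppose that some outcomes have rates depending only on the first unit, and that these rates separate the points of $\Theta$. Suppose also that $\psi$ enters only the prior, which is identifiable with nonsingular information. Then (B) holds. Star-shaped trees give the expectations of a dense set of continuous functions of $\theta$, so (C) holds as well. The remaining outcomes may couple the units in any way allowed by (A).

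*Networks.* With $k=2$, one outcome and symmetric $f$, model (1) is a Poisson latent-position network. Condition (B) says that the expected degree determines the position.

For the negative example take $k=2$, $\Psi=[-1,1]$ and uniformly distributed angles $\theta_i$. There are three kinds of measurement, each with outcomes $x=0,1,2,3$:
$$
\begin{aligned}
f_1&=2+\cos(\theta_i-\theta_j-x\pi/2),\\
f_2&=2+\cos(\theta_i-\theta_j+\psi-x\pi/2),\\
f_3&=\kappa e^{\psi}\{2+\cos(\theta_i-x\pi/2)\}.
\end{aligned}
$$
The third kind gives (B) and (C), so Theorems 1 and 2 apply under the design (1).

Now let $p=2n^2$, with $n$ even. Arrange half of the units in a circle of $n$ cohorts of size $n$, and keep the other half for calibration. Counts of the first kind have mean $tf_1/n$ for ordered pairs within a cohort. Counts of the second kind have mean $tf_2/n$ for $i$ in cohort $l+1$ and $j$ in cohort $l$. Counts of the third kind have mean $tf_3/n^2$ for ordered pairs of calibration units. Expected degrees are still bounded.

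Fix a unit $i$ in cohort $n/2$ and a unit $j$ in cohort $0$, and let $\nu_\psi$ be the posterior of $\theta_i-\theta_j$.

**THEOREM 3** For each $\varepsilon\in(0,\frac12)$ there are $t_0,\kappa>0$ such that, under the cohort design, for every $t\in[t_0,2t_0]$ and every $\psi_0\in(-1,1)$:

(a) $\hat\psi-\psi_0=O_P(p^{-1/2})$;

(b) the conclusion of Theorem 1(a) fails along every subsequence;

(c) with $\psi_1=\psi_0+2\pi/n$, every estimator $\hat\nu$ satisfies
$$
\liminf_{p}\big\{E_{\psi_0}\|\hat\nu-\nu_{\psi_0}\|_{TV}+E_{\psi_1}\|\hat\nu-\nu_{\psi_1}\|_{TV}\big\}\ge1-\varepsilon .
$$

The cohorts measure $n\psi$ accurately, but only modulo $2\pi$. The mechanism is the response of a spin system to a twisted boundary condition (Fisher *et al.*, 1973).

## 5. DISCUSSION

### 5.1 *Inference*

Theorem 3 shows that smoothness, bounded degree and $\sqrt p$-consistency together justify neither the normal approximation to the likelihood nor the plug-in posterior. Theorems 1 and 2 show that randomizing the design and the sampling rate does justify them, under (A)–(C). We do not know whether the exceptional rates can be removed, although first-order phase transitions suggest that they cannot. Nor do we claim that $I_p$ converges along the full sequence.

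### 5.2 *Computation*

The results concern the global maximizer and the exact posterior. For fixed $p$, positivity makes the Gibbs sampler uniformly ergodic, so a sufficiently long run reproduces the estimated posterior. We give no bound on the length of that run, and no guarantee that the EM algorithm finds the global maximum. The statistical conclusions hold however slowly the sampler mixes.

### 5.3 *Alternatives*

By Theorem 2(c), a hierarchical Bayes analysis gives the same first-order inference for $\psi$, so any continuous positive hyperprior is probability matching to that order. Our assumptions exclude unbounded random effects, continuous outcomes, and models such as the symmetric blockmodel in which (B) fails. In the cohort design some units are never measured directly. We leave open whether measuring every unit rescues an arbitrary design.

## APPENDIX A

### A.1 *Good sampling rates*

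Constants $C,c>0$ do not depend on $p$. Norms and inner products are those of $L^2$, and vectors are treated coordinatewise. In Sections A.1–A.4 we fix $h\in\mathbb Q^d$, work under $\psi=\psi_h$, and write
$$
T=p^{-1/2}\Big\{\sum_i\nabla\log\pi(\theta_i\mid\psi)+\sum_{\tau,x}\nabla\log f(x\mid\theta_\tau,\psi)\,(N_{\tau,x}-\mu_{\tau,x})\Big\},\qquad S=E(T\mid X).
$$
By (A), $T$ has bounded exponential moments, and hence so does $S$.

Couple all sampling rates by letting observations arrive in time. Given the counts at time $t$, their arrival times are ancillary, so the scores $S_t$ form a martingale. Thus $i_p(t)=\|S_t\|^2$ is nondecreasing and locally bounded, and
$$
\|S_t-S_s\|^2=i_p(t)-i_p(s),\qquad s<t .
$$
By Helly's theorem, any subsequence has a further subsequence along which $i_p(t)\to i(t)$ for all $t$ and all $h\in\mathbb Q^d$. Call $t$ *good* if all these limits are continuous at $t$. Only countably many rates are not good. We fix this subsequence and a good $t$, and pass to further subsequences when convenient.

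Choose $\bar f\ge2\max\sum_xf$. Generate the data from a Poisson process $\xi$ of *candidates*, independent of $\theta$, with rate $t\bar fp^{1-k}$ on each tuple. Each candidate carries a uniform mark. According to this mark it is recorded with outcome $x$ with probability $f(x\mid\theta_\tau,\psi)/\bar f$, and is otherwise lost. All these probabilities are bounded below.

We also adjoin to $\xi$ candidates on single units, called *pins*, with mean $vs/t$ per unit by time $s$. A pin at $j$ reveals $\theta_j$. A function of the recorded outcomes and pins present at a given time is *observable* at that time. Let $S^+$ be the conditional mean of $T$ given everything observable at time $t$. The intensity $\mu$ of $\xi$ satisfies
$$
\mu\{e\ni i\}\le C,\qquad \mu\{e\ni i,j\}\le C/p\quad(i\ne j).\tag{2}
$$

### A.2 *A small validation sample*

**LEMMA A.1** $\lim_{v\to0}\limsup_p\|S^+-S\|=0$.

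*Proof.* Fix $\delta>0$. Given $\theta$, attach to each unit an independent *probe* $K_j$, a vector of independent Poisson counts with means $\delta\lambda_{l,x}(\theta_j)/k$. Here $\lambda$ is evaluated at $\psi_h$. Let $\mathcal D$ consist of $X$, the probes of a Bernoulli$(u)$ sample of units, and the latent values of an independent Bernoulli$(v)$ sample, where $u,v\le\frac12$. Put $\phi(u,v)=\|E(T\mid\mathcal D)\|^2$. Then $\|S^+-S\|^2\le\phi(0,v)-\|S\|^2$.

*Step 1: probes can be supplied by further data.* Assign each observation arriving in $(t,t+\delta]$ to one of its $k$ positions at random. Given $\theta$, the resulting counts by unit, position and outcome are independent Poisson variables. Their means differ from those of the probes by $O(p^{-1/2})$ in $L^2$. On a Bernoulli$(u)$ sample, the expected squared Hellinger distance between the two conditional laws is therefore at most $Cu$. So the two versions can be coupled to differ with probability at most $C\sqrt u$.

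Truncating an optimal predictor of $T$ and using the fourth moment bound, we see that the two minimal mean squared errors differ by an amount that vanishes with $u$, uniformly in $p$. Since $\|T_{t+\delta}-T_t\|\le C\sqrt\delta$,
$$
\lim_{u\to0}\limsup_p\phi(u,0)\le i(t+\delta)+C\sqrt\delta.\tag{3}
$$

*Step 2: a revealed unit acts through its neighbors.* Let $\mathcal D^-$ and $T^-$ be the parts of $\mathcal D$ and $T$ that do not involve unit 1. Then $\|T-T^-\|^2\le C/p$. Write
$$
\Delta(Y\mid\mathcal F)=\|E(T^-\mid\mathcal F,Y)-E(T^-\mid\mathcal F)\|^2 .
$$
Condition on the tuples of the $k$-ary candidates containing unit 1. Let $n$ be their number, which is Poisson with bounded mean, and let $J$ be the set of the $r\le kn$ other units in them. Let $y$ consist of $\theta_1$ and the fates of these candidates.

By symmetry, $\partial_v\phi$ is $p$ times the gain in squared norm from adding unit 1 to the validation sample. This is at most $p$ times the gain from adding all the information at unit 1 to $\mathcal D^-$. Hence, averaging over the tuples,
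$$
\partial_v\phi\le C+2p\,E\,\Delta(y\mid\mathcal D^-).\tag{4}
$$

Let $\mathcal D^J$ be $\mathcal D^-$ with $J$ omitted from both samples, and put $\alpha=p\Delta(\theta_J\mid\mathcal D^J)$ and $\beta=p\Delta(K_J\mid\mathcal D^J)$. Given $\theta_J$, the variable $y$ and the probes on $J$ are independent of $(T^-,\mathcal D^J)$. Therefore $p\Delta(y\mid\mathcal D^-)\le\alpha$. We claim also that, for every $\eta>0$ and all large $p$,
$$
p\Delta(y\mid\mathcal D^-)\le\{\eta+r(u+v)\}\alpha+C_{\eta,n}\,\beta .\tag{5}
$$
The event that $J$ meets either sample contributes at most $r(u+v)\alpha$, so it remains to bound $\Delta(y\mid\mathcal D^J)$.

Let $q(y\mid\theta_J)\ge c^n$ be the density of $y$ with respect to the product of the prior and counting measure. By (B) and the Stone–Weierstrass theorem, $q$ is uniformly within any given $\eta'$ of a finite sum $\tilde q=\sum_sw_s(y)P_s(\theta_J)$. Here the $w_s$ are bounded and the $P_s$ are polynomials in the $\lambda_{l,x}(\theta_j)$, $j\in J$. For each $n$ only finitely many functions $q$ arise, and continuity lets one approximation serve for all $\psi$ near $\psi_0$. Each $P_s$ has an unbiased estimator with bounded variance, formed from factorial moments of $K_J$.

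Put $R=T^--E(T^-\mid\mathcal D^J)$, and take $g(\mathcal D^J,y)$ of norm one. Then $E\int g^2\,dy\le c^{-n}$, and $\langle R,g\rangle=\langle R,\int gq\,dy\rangle$. The part involving $q-\tilde q$ is a function of $(\mathcal D^J,\theta_J)$ with norm at most $C_n\eta'$. In the part involving $\tilde q$ we may replace each $P_s$ by its estimator, which gives a function of $(\mathcal D^J,K_J)$ with bounded norm. Thus
$$
\sqrt p\,\langle R,g\rangle\le C_n\eta'\sqrt\alpha+C_{\eta',n}\sqrt\beta .
$$
Taking the supremum over $g$ proves (5).

*Step 3: integration.* Conditioning on $J$ missing both samples gives $\alpha\le4^rp\Delta(\theta_J\mid\mathcal D^-)$. Let $\phi_m$ be the value of $\|E(T^-\mid\mathcal D^-)\|^2$ when the validation sample has size $\min(m,p-1)$. This is nondecreasing in $m$. By symmetry,
$$
\Delta(\theta_J\mid\mathcal D^-)\le E(\phi_{B+r}-\phi_B),\qquad B\sim\text{binomial}(p-1,v).
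$$
Since $\int_0^1P(B=m)\,dv=1/p$, the resulting sum telescopes. This and the same argument for probes give
$$
\int_0^{1/2}\alpha\,dv\le Cr4^r,\qquad\int_0^{1/2}\beta\,du\le Cr4^r .
$$
Integrate (4) over $0\le v\le v_0$ and average over $0\le u\le u_0$, where $v_0\le u_0$. Use (5) for $n\le n_0$, and the bound $\alpha$ otherwise. As $\phi$ is increasing in both arguments,
$$
\phi(0,v_0)\le\phi(u_0,0)+Cv_0+\sum_{n>n_0}\frac{C^n}{n!}+C_{n_0}(\eta+u_0)+C_{\eta,n_0}\frac{v_0}{u_0}.
$$
Let $p\to\infty$, $v_0\to0$, $u_0\to0$, $\eta\to0$, $n_0\to\infty$ and $\delta\to0$, in that order. By (3) and the continuity of $i$ at $t$, the lemma follows. ∎

### A.3 *Counting components*

Decompose $L^2(\theta,\xi)$ by the Hoeffding expansion in $\theta$ and the Wiener–Itô expansion in $\xi$. An orthogonal *term* is indexed by a set $B$ of units and a finite multiset of tuples. Define four commuting operators, which multiply each term by the following numbers:

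- $\mathsf V$, the number of units lying in $B$ or in one of the tuples;
- $\mathsf M$, the number of tuples;
- $\mathsf W$, the sum of $|\tau|-1$ over the tuples;
- $\mathsf C=\mathsf V-\mathsf W$.

If the tuples contain no cycle, $\mathsf C$ is the number of connected components, isolated units of $B$ included. In particular $\mathsf CT=T$.

Let $Q_i$ average over $\theta_i$ and the candidates containing $i$, so that $\mathsf V=\sum_i(1-Q_i)$. Let $D_eU=U(\xi+e)-U(\xi)$, and write $D^m$ for iterated differences. We use the following standard facts for Poisson processes of finite intensity (Last, 2016).

(i) The $m$th chaos of $U$ has kernel $E(D^mU\mid\theta)/m!$. For a set $\Gamma$ of ordered lists of $m$ tuples, $\int_\Gamma\|D^mU\|^2d\mu^m$ is the sum of the squared norms of the terms of $U$, each weighted by the number of ordered selections from its tuples that lie in $\Gamma$.

(ii) If $\mathsf MU\in L^2$, then
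$$
\mathsf WU=\sum_{e\in\xi}(|e|-1)\{U(\xi)-U(\xi-e)\}-\int(|e|-1)D_eU\,d\mu .
$$

(iii) For $s<t$, the operator $A_{s,t}F=E\{F(\theta,\xi_s)\mid\theta,\xi_t\}$ preserves the index of each term and multiplies its norm by $(s/t)^{\mathsf M/2}$.

(iv) For square-integrable $F$, $EF(\xi)=\sum_{m\ge0}(m!)^{-1}\int D^mF(\emptyset)\,d\mu^m$.

Call a sequence $U$ *smooth* if $\|e^{c(\mathsf V+\mathsf M)}U\|\le C$. By (i), a smooth $U$ satisfies $\int\|D^mU\|^2d\mu^m\le C^mm!$ for $m\ge1$.

**LEMMA A.2** If $F$ is observable at time $s<t$ and $\|F\|\le C$, then $A_{s,t}F$ is observable at time $t$ and is smooth.

*Proof.* Observability holds because thinning the candidates thins the record. Since $\mathsf V\le|B|+k\mathsf M$, by (iii) it suffices to show that $\|A_{s,t}F_B\|\le e^{-c|B|}\|F_B\|$ for each Hoeffding component $F_B$.

An observable function does not depend on $\theta_i$ when no candidate contains $i$. So $F_B$ vanishes off the event $\mathcal C$ that every unit of $B$ lies in a candidate. Let $\xi'$ and $\xi''$ be conditionally independent thinnings of $\xi_t$ at rate $\rho=s/t$. Let $N'$ and $N''$ count their candidates meeting $B$. For $0<z\le1$, the arithmetic–geometric mean inequality and symmetry give
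$$
\|A_{s,t}F_B\|^2=E\{F_B(\xi')F_B(\xi'')\}\le E\{F_B(\xi')^2H\},
$$
where $H=E\{(1+z)^{(N''-N')/2}1_{\mathcal C}(\xi'')\mid\xi'\}$. Given $\xi'$, the process $\xi''$ keeps each point with probability $\rho$ and adds independent Poisson points. Cauchy–Schwarz and (2) yield
$$
H^2\le P(\xi''\in\mathcal C\mid\xi')\exp\big[z\{C_1|B|-(1-\rho)N'/2\}\big].
$$
Put $K=4C_1/(1-\rho)$. If $N'>K|B|$, then $H^2\le e^{-zC_1|B|}$.

Otherwise at least half of the units of $B$ lie in at most $2kK$ points of $\xi'$. Take such a unit not yet known to be covered by $\xi''$, and inspect its uninspected tuples until an occupied one is found. Repeat this step. Each step finds nothing with conditional probability at least $(1-\rho)^{2kK}e^{-C}$, and each success covers at most $k$ units. Hence $P(\xi''\in\mathcal C\mid\xi')\le e^{-c|B|}$, with $c$ independent of $z$. A small $z$ completes the proof. ∎

The next lemma is the central step.

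**LEMMA A.3** Let $v>0$ and $r<t$, and let $U$ be smooth and observable at time $r$. Then $\mathsf CU$ is within $O(p^{-1/2})$, in $L^2$, of a function of the record at time $r$ and the pins arriving in $(r,t]$.

*Proof.* Here $\xi$ and $\mu$ refer to time $r$. Let $\xi^{-i}$ be $\xi$ without the candidates containing $i$. For a list $\mathbf e=(e_1,\dots,e_m)$ of candidates that all contain $i$, let $B_i(\mathbf e)$ be the set of their other units. Let $G_i(\mathbf e)$ be the average of $D^m_{\mathbf e}U(\xi^{-i})$ over $\theta_i$. The process $\xi^{-i}$ has the law of $\xi$ conditioned on an event of probability at least $c$, so
$$
\sum_i\int\|G_i\|^2d\mu^m\le C^mm!.\tag{6}
$$
For weights $\omega_1,\dots,\omega_p$ write $\omega^B=\prod_{j\in B}\omega_j$, and define
$$
\Phi(\omega)=\sum_i\sum_{m\ge1}\frac1{m!}\int\omega^{B_i(\mathbf e)}G_i(\mathbf e)\,d\mu^m-\int(|e|-1)\,\omega^eD_eU\,d\mu .
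$$
By (iv), the $i$th summand at $\omega=1$ is $Q_iU-U(\xi^{-i})$. With (ii) this gives
$$
\mathsf CU=\sum_i\{U-U(\xi^{-i})\}-\sum_{e\in\xi}(|e|-1)\{U-U(\xi-e)\}-\Phi(1).
$$
The first two sums are observable, because they only delete data and lost candidates contribute nothing.

Let $\omega_j$ be the number of new pins at $j$, divided by its mean. These weights are independent of each other and of $(\theta,\xi)$, with mean one and a fixed variance $\sigma^2$. The quantity $\Phi(\omega)$ can be computed from the record and the new pins, since an integrand is nonzero only when the latent values it needs have been revealed. It remains to bound
$$
\Phi(\omega)-\Phi(1)=\sum_{B\ne\emptyset}c_B\prod_{j\in B}(\omega_j-1),
$$
whose squared norm is $\sum_B\sigma^{2|B|}\|c_B\|^2$.

If $|B|\ge2$, then (2) gives
$$
\sum_i\mu^m\{\mathbf e:B\subset B_i(\mathbf e)\}\le C^m/p,\qquad \mu\{e\supset B\}\le C/p .
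$$
Also $\sum_{B\subset B_i(\mathbf e)}\sigma^{2|B|}\le(1+\sigma^2)^{km}$. By Cauchy–Schwarz and (6), the lists of length $m$ contribute at most $C^m(p\,m!)^{-1/2}$ to the norm. These contributions sum to $O(p^{-1/2})$, and the last integral in $\Phi$ is bounded in the same way.

For $B=\{j\}$, replace $1\{j\in B_i(\mathbf e)\}$ by $\sum_l1\{j\in e_l\}$, for $i\ne j$. The two differ by at most $m$, and only when $j$ lies in two of the $e_l$. Summed over $i$, such lists have measure at most $C^m/p$, so the same estimate bounds the total error by $O(p^{-1/2})$.

Put $g_{ij}=\int_{e\ni i,j}D_eU\,d\mu$. By (iv), the first part of the modified coefficient is $\sum_{i\ne j}Q_ig_{ij}$. The second part is $-\sum_{i\ne j}g_{ij}$, because a candidate containing $j$ has $|e|-1$ other units. The modified coefficient is therefore
$$
\tilde c_j=-\sum_{i\ne j}(1-Q_i)g_{ij}.
$$
On each term, exactly $\mathsf V$ of the projections $1-Q_i$ act nontrivially. Cauchy–Schwarz, applied termwise and then with (2), gives
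$$
\sum_j\|\tilde c_j\|^2\le\sum_{i\ne j}\langle g_{ij},\mathsf Vg_{ij}\rangle\le\frac Cp\int\langle D_eU,\mathsf VD_eU\rangle\,d\mu\le\frac Cp\langle U,(\mathsf V+k)\mathsf MU\rangle .
$$
The last step uses (i) and the fact that $D_e$ commutes with $Q_l$ for $l\notin e$. Since $U$ is smooth, the right side is $O(1/p)$. ∎

### A.4 *The score is a sum over trees*

Let $\Pi_n$ project onto $\{\mathsf C=n\}$. Let $\Pi$ project onto the terms that have $\mathsf C=1$ and no cycle. Such a term is either a single unit, or a tree whose units include $B$.

**LEMMA A.4** $\|S-\Pi S\|\to0$.

*Proof.* Fix $v>0$ and $s<t$. We first show that, for every $m\ge0$ and every $t'>s$, the function $\mathsf C^mA_{s,t'}S_s$ is within $o(1)$ of a function observable at time $t'$. The case $m=0$ is Lemma A.2.

For the induction step take $s<r'<r<t'$, and let $F$ be an observable approximation to $\mathsf C^{m-1}A_{s,r'}S_s$. The difference $H=\mathsf C^{m-1}A_{s,r}S_s-A_{r',r}F$ is smooth and tends to zero. Hence $\|\mathsf CH\|^2\le\|H\|\,\|\mathsf C^2H\|\to0$. Apply Lemma A.3 to $A_{r',r}F$, and then condition on $(\theta,\xi_{t'})$. This gives the claim.

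Put $U=A_{s,t}S_s$. The residual $T-S^+$ is orthogonal to observable functions, so $\langle T-S^+,\mathsf C^mU\rangle\to0$ for all $m$. Let $a_n$ be a subsequential limit of $\langle T-S^+,\Pi_nU\rangle$. Smoothness gives $|a_n|\le Ce^{-c|n|}$, and therefore $\sum_nn^ma_n=0$ for every $m$. The function $\sum_na_ne^{nz}$ is analytic in a strip and all its derivatives vanish at zero. So every $a_n$ is zero.

Since $\mathsf CT=T$ and $U$ is a function of $X$,
$$
\langle S,U\rangle=\langle T,U\rangle=\langle T,\Pi_1U\rangle=\langle S^+,\Pi_1U\rangle+o(1).
$$
Lemma A.1 lets us replace $S^+$ by $S$ as $v\to0$. Moreover,
$$
\limsup_p\|U-S\|^2\le i(t)-i(s),\tag{7}
$$
which vanishes as $s\uparrow t$. Thus $\|S-\Pi_1S\|\to0$. By (7) and smoothness, the terms of $S$ with large $\mathsf M$ are uniformly negligible.

It remains to remove the terms containing a cycle of a fixed length $\ell\ge2$. Such cycles have bounded total $\mu^\ell$-measure, by (2). Truncate $S$, which costs uniformly little in $L^2$, and apply (i). It then suffices to show that adding any subfamily of a random $\ell$-cycle changes $S$ by $o_P(1)$.

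There are finitely many patterns of overlap and outcomes. For each, the added records multiply the posterior by a function $w(\theta_J)$ bounded above and below, where $J$ is a list of boundedly many distinct units. They change $T$ by $O(p^{-1/2})$. So we need only show that $E[(T-S)w(\theta_J)\mid X]\to0$ in $L^1$.

Let $u_J(X)$ be the sign of this conditional mean. Let $\omega_j$ be the normalized pin counts, and let $W(\omega)$ be the average of $u_Jw(\theta_J)\omega^J$ over all lists $J$. Then $\|W(\omega)-W(1)\|^2=O(1/p)$, because only a fraction $O(1/p)$ of the pairs of lists overlap. By symmetry the $L^1$ norm in question equals
$$
\langle T-S,W(1)\rangle=\langle S^+-S,W(\omega)\rangle+o(1)\le C\|S^+-S\|+o(1).
$$
Lemma A.1 completes the proof. ∎

A *tree statistic* at $\psi$ is a sum of boundedly many expressions
$$
p^{-1/2}\sum_\iota g(\theta_\iota)\prod_{l=1}^n\big(N_{\iota(\tau_l),x_l}-\mu_{\iota(\tau_l),x_l}\big).\tag{8}
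$$
Here $\iota$ runs over the embeddings of a fixed marked tree into the units, and $g=g_p$ is uniformly bounded. For $n=0$ the tree is a single unit and $g$ is centered. The score $T$ is a tree statistic.

**LEMMA A.5** For every $\varepsilon>0$ there is a tree statistic $Y$ with $\limsup_p\|S-Y\|\le\varepsilon$.

*Proof.* By Lemma A.4, (7) and smoothness, we may take for $Y$ the part of $\Pi U$ with $\mathsf M\le n_0$, for $s$ near $t$ and $n_0$ large. As $U$ is symmetric in the units, (i) shows that $Y$ has the form (8). For $n\ge1$, the function $g$ is a constant multiple of $\sqrt p\,E(D\mid\theta_\iota)$. Here $D$ is the $n$th difference of $U$ for adding the records of the marked tree, and is a function of $X$. We must show that $g$ is bounded.

The embeddings of the marked tree have total intensity at least $cp$. Symmetry and smoothness therefore give $\|D\|^2\le C/p$. Changing boundedly many latent values alters the Poisson rates by bounded factors, on a set of bounded total rate. By convexity of the $\chi^2$ divergence, the law of $X$ given any value of $\theta_\iota$ then has a density of bounded $L^2$ norm with respect to the law of $X$. Hence $|E(D\mid\theta_\iota)|\le C\|D\|$.

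For $n=0$ use $D=U-U(\xi^{-i})$, for which $\|D\|^2\le C\|U-Q_iU\|^2\le C/p$. ∎

### A.5 *Proof of Theorem 1*

We need two counting facts. First, a joint cumulant of $m$ summands of (8) vanishes unless the union of their trees is connected. A connected union with $n'$ distinct tuples has at most $1+n'(k-1)$ units. Its cumulant is $O(p^{-n'(k-1)})$, because every positive absolute moment of a count, centered or not, is $O(p^{1-k})$ given $\theta$. Cumulants of order $m$ of tree statistics are thus $O(p^{1-m/2})$, and tree statistics are jointly asymptotically normal.

Second, under $\psi_0$, a tree statistic at $\psi_h$ equals one at $\psi_0$, plus a bounded constant, plus $o_P(1)$. For $n=0$ this is immediate. For $n\ge1$, write each mean at $\psi_h$ as the mean at $\psi_0$ plus $O(p^{1/2-k})$, and expand the product. Replacing $m\ge1$ factors by these differences leaves a forest with $b=1+m(k-1)$ components, and a multiplier $O(p^{1/2-b-m/2})$. Two overlapping copies of this forest have at most $2b-1$ components. The same count as before shows that the term has variance $O(p^{-m})$ and mean $O(p^{(1-m)/2})$.

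Write $P_h$ for the law under $\psi_h$, and $T_h,S_h$ for the scores there. Let $\ell(h)$ be the complete-data log-likelihood ratio. By (A) and the law of large numbers,
$$
\ell(h)=h'T_0-\tfrac12h'I_ch+o_P(1),\qquad T_h=T_0-I_ch+o_P(1),
$$
where $I_c=\lim\operatorname{var}T_0$. So $P_h$ and $P_0$ are mutually contiguous. By Lemma A.5 and the two counting facts, every subsequential limit of $(T_0,(S_h)_{h\in\mathbb Q^d})$ under $P_0$ is jointly Gaussian. Under $P_h$ the limit is tilted by $h'T_0$, which leaves its covariances unchanged.

Under $P_h$, the residual $T_h-S_h$ is orthogonal to every bounded function of $S_{h'}$. By uniform integrability, the limit variables satisfy
$$
\operatorname{cov}(T_0-S_h,\,S_{h'})=0\qquad\text{for all }h,h'\in\mathbb Q^d .
$$
Subtracting the case $h=0$ shows that $S_h-S_0$ has variance zero in the limit. Let $I=\lim I_p=\operatorname{cov}(S_0,T_0)$. Under the tilted law $S_h$ has mean zero and $S_0$ has mean $Ih$. Therefore
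$$
\nabla\Lambda(h)=S_h=S_0-Ih+o_P(1),\qquad h\in\mathbb Q^d.\tag{9}
$$

Now $e^{\Lambda(h)}=E_0(e^{\ell(h)}\mid X)$. The second and third derivatives of $\ell$ are at most $C(1+N/p)$, where $N$ is the total count. Hence the suprema over $|h|\le M$ of $e^{\ell}$ and its first three derivatives are bounded in $L^2$. Jensen's inequality gives $\inf\Lambda\ge-E_0(\sup|\ell|\mid X)$. So $\Lambda$ and its first three derivatives are uniformly $O_P(1)$ on $|h|\le M$. With (9) and the Arzelà–Ascoli theorem, this proves (a).

For (b), put $\Lambda^J(h)=\log E_0(e^{\ell(h)}\mid X,\theta_J)$, which obeys the same bounds. Its gradient is $E_h(T_h\mid X,\theta_J)$. By symmetry $J$ may be taken to be a random set, and with probability tending to one it is smaller than the pinned set for any fixed $v>0$. Lemma A.1 thus shows that this gradient is $S_h+o_P(1)$ for $h\in\mathbb Q^d$. It follows that $\Lambda^J-\Lambda\to0$ in probability, uniformly on $|h|\le M$.

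The ratio of the two posterior densities of $\theta_J$ is $e^{\Lambda^J-\Lambda}$. The supremum in (b) is therefore at most
$$
E_0\Big\{\sup_{|h|\le M}\big(1-e^{\Lambda^J(h)-\Lambda(h)}\big)_+\ \Big|\ X\Big\},
$$
which tends to zero in $L^1$ by bounded convergence. ∎

### A.6 *Proofs of Theorem 2 and Corollary 1*

For each tree in (C), count its marked embeddings in the data and divide by $t^np$. Call the resulting vector $\hat m$. Then $E_\psi\hat m=m(\psi)+O(1/p)$, and likewise for the derivative in $\psi$. The cumulant count of Section A.5 shows that all moments of $\sqrt p\{\hat m-m(\psi)\}$ are bounded, uniformly on $\Psi$. Since $\nabla m(\psi_0)$ is injective, the Cramér–Rao inequality bounds $I_p$ below.

The tails are handled in the manner of Ibragimov and Has'minskii (1981). Let $\mathcal A=\{\sqrt p\,|\hat m-m(\psi_0)|\le K\}$, whose probability under $P_0$ is close to one for large $K$. Partition $\sqrt p(\Psi-\psi_0)$ by unit cubes $Q$, and choose a point $h_Q$ in each piece. For large $|h_Q|$, condition (C) and the moment bound give $P_{h_Q}(\mathcal A)\le C|h_Q|^{-2d-2}$. By Cauchy–Schwarz,
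$$
E_0\Big(1_{\mathcal A}\sup_Qe^{\Lambda}\Big)\le E_{h_Q}\Big(1_{\mathcal A}\sup_{h\in Q}e^{\ell(h)-\ell(h_Q)}\Big)\le C|h_Q|^{-d-1}.
$$
This is summable over the cubes. Hence both the supremum and the integral of $e^\Lambda$ over $|h|>M$ tend to zero in probability as $M\to\infty$, uniformly in large $p$. As $\Lambda(0)=0$, the sequence $\sqrt p(\hat\psi-\psi_0)$ is tight. Parts (a) and (c) now follow from Theorem 1(a), and part (b) from Theorem 1(b). ∎

For the corollary, enlarge the prior family by tilting it with $e^{\alpha g}$. Conditions (A) and (B) persist at $\alpha=0$. Apply Theorem 1(a) at the point $(\psi_h,\,a/\sqrt p)$, subtract the expansion at $a=0$, and expand the normalizing constant of the tilt. Uniformly for bounded $a$ and $h$, this gives
$$
\log E_h(e^{aG}\mid X)=a\{E_0(G\mid X)+b_p'h\}+\tfrac12a^2\sigma_p^2+o_P(1).
$$
Taking $h=\sqrt p(\hat\psi-\psi_0)$ proves the first assertion. Taking $h=0$ shows that $G-E_0(G\mid X)$ is asymptotically $N(0,\sigma_p^2)$ given $X$. Theorem 2(a) then gives the second. ∎

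### A.7 *Proof of Theorem 3*

Rotating all the angles in cohort $l$ by $-2\pi l/n$ exactly compensates an increase of $2\pi/n$ in $\psi$. The cohort likelihood therefore has period $2\pi/n$, and $\nu_{\psi_1}$ is the rotation of $\nu_{\psi_0}$ through $\pi$.

The calibration likelihood depends on $\psi$ only through one Poisson count, with mean $8\kappa t(n^2-1)e^\psi$. Its logarithm is strictly concave, and its maximizer is within $O_P(1/n)$ of $\psi_0$. By periodicity $\hat\psi$ is within $2\pi/n$ of that maximizer, which proves (a). Comparing the two Poisson laws also gives
$$
\limsup_p\|P_{\psi_0}-P_{\psi_1}\|_{TV}\le C\sqrt{\kappa t}.\tag{10}
$$

Put $z_a=e^{\mathrm i\theta_a}$ and $Y_{ab}=\sum_xN_{ab,x}\,\mathrm i^x$. Given $\theta$, the mean of $Y_{ab}$ is $(2t/n)z_a\bar z_b$ within a cohort, and $e^{\mathrm i\psi}$ times this between consecutive cohorts.

In each cohort choose $\hat z$ to maximize $\operatorname{Re}\sum Y_{ab}\bar{\hat z}_a\hat z_b$ over vectors of $K$th roots of unity, breaking ties at random. Let $\epsilon_a=z_a\bar{\hat z}_a$, and let $\zeta_l$ be its average over cohort $l$. For a fixed vector $\hat z$ the objective has mean $2tn|\zeta_l|^2-2t$. By Bernstein's inequality it deviates from this by more than $\delta tn$ with probability at most $2e^{-c\delta^2tn}$. There are $K^n$ vectors, and rounding $z$ gives one with $|\zeta_l|\ge\cos(\pi/K)$. So for any $\delta\in(0,\frac12)$, taking $K$ and then $t_0$ large gives $|\zeta_l|^2\ge1-\delta$ for all $l$, with probability tending to one.

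Let $W_l=(2tn)^{-1}\sum Y_{ab}\bar{\hat z}_a\hat z_b$, summed over $a$ in cohort $l+1$ and $b$ in cohort $l$. Given $\theta$ and the vectors $\hat z$, the $W_l$ are independent, with means $e^{\mathrm i\psi}\zeta_{l+1}\bar\zeta_l$ and variances $2/(tn)$. Any product of at most $n$ of them, divided by its mean, is therefore within $(e^{8/t}-1)^{1/2}$ of one in conditional $L^2$.

The mean of the full product has argument $n\psi$. For large $t_0$, the full product thus distinguishes $\psi_0$ from $\psi_0+\pi/n$ with small error. Theorem 1(a) would make the limiting total variation distance nondecreasing in $|h|$. Here that distance is near one at a shift of $\pi/n$, and by (10) it is near zero at a shift of $2\pi/n$ once $\kappa$ is small. This proves (b).

The product $W_0\cdots W_{n/2-1}$ estimates $n\psi/2+\arg\zeta_{n/2}-\arg\zeta_0$ with small error. The average of $|\epsilon_a-\zeta_l|^2$ over a cohort is $1-|\zeta_l|^2\le\delta$. By exchangeability, $\epsilon_i$ and $\epsilon_j$ are close to their cohort averages with high probability. Since $z_i\bar z_j=\epsilon_i\bar\epsilon_j\,\hat z_i\bar{\hat z}_j$, knowledge of $\psi_0$ lets us estimate $\theta_i-\theta_j$ to within $\pi/4$, with probability at least $1-\varepsilon/4$ for suitable $\delta$ and $t_0$.

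The posterior $\nu_{\psi_0}$ thus puts expected mass at least $1-\varepsilon/4$ on an arc of length $\pi/2$. As $\nu_{\psi_1}$ is its rotation through $\pi$, we have $E_{\psi_0}\|\nu_{\psi_0}-\nu_{\psi_1}\|_{TV}\ge1-\varepsilon/2$. Choose $\kappa$ so that the bound (10) is below $\varepsilon/2$ on $[t_0,2t_0]$. The triangle inequality gives (c). ∎
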